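\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dB}{d_{\mathrm B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\at}[1]{\hat\delta_{#1}}

\title{Reachable Information in Quantum Diffusion:\\
A Dimension-Free Clock and the Sharp Static--Dynamic Gap}
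\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pure-state trajectory of a depolarizing diffusion retains at least the Belavkin--Staszewski (BS) information $B$ about a binary source. Qian and Qian showed that this bound can be unreachable from a BS-optimal representation. We study the least information $W$ that a trajectory can retain at retention $\lambda$ in dimension $d$ when it may start from any representation. We give a semidefinite program in the two source density operators that determines $W/\lambda$ up to a square and a universal rescaling of the noise, with constants independent of $d$. No such estimate holds for BS information: there are ensembles with $B\to0$ and $W\to\lambda\log2$, the largest possible value. On these ensembles, a schedule that equalizes BS information leaves almost the entire reverse burden to its last step. We also find the sharp order of the gap. For every $d\ge3$ and $0<\lambda<1$, the worst ratio $W/B$ is of order $1+\sqrt{\lambda d/(1-\lambda)}$. For every ensemble of rank $r$, a single trajectory retains $O(\sqrt{rB})$ information at all noise levels simultaneously, and this modulus is optimal for every $r\ge3$.
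\end{abstract}

\section{Introduction}
An information-based diffusion schedule needs a clock, a quantity that says how much is still known about the source after a given amount of noise. In trajectory-resolved quantum diffusion, the relevant quantity is the mutual information $I(X{:}K)$ between a source label $X$ and the current pure state $K$. Its decrements are the source-information terms in the loss of a Bayes reverse predictor \citep{qian2026scheduling}. It depends on how the mixed states and the channel are unraveled into pure states, so minimizing it is an optimization over processes on projective space. A clock computed from the density operators would be much easier to use.

For a binary source the natural candidate is the BS information $B_\lambda$, the least information in any pure-state representation of the states at retention $\lambda$. \citet{qian2026scheduling} proved that a qubit trajectory can follow this clock exactly. They also proved that for $d\ge3$ a BS-optimal representation at one interior level may be unable to reach one at another level. The latter result is a strict inequality without a size, and the one-step gaps in their qutrit computations are at most about $2\times10^{-3}$ nats. It leaves open whether $B_\lambda$ is approximately right, whether a better starting representation removes the gap, and what should replace $B_\lambda$ if it does not.

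We answer these questions for binary sources. Let $W_\lambda$ be the least information retained at level $\lambda$ by any trajectory, and put $t=(1-\lambda)/(\lambda d)$. We define a semidefinite program $S_t$ in the two source states and prove
\begin{equation}
 S_t^{\,2}\ \lesssim\ W_\lambda/\lambda\ \lesssim\ S_{\theta t},
 \qquad\theta=2^{-11}.
\end{equation}
Throughout, $\lesssim$ and $\asymp$ hide universal constants. The terms of $S_t$ describe three ways to treat a difference between the sources: leave a part of small weight exposed, move pure states a short distance, or cancel a difference of operator norm at most $t$ with noise. The lower bound says that, at this accuracy, no unraveling can do anything else. BS information misses the operator-norm limit on cancellation, and the resulting error can be as large as the information itself.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
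\item \textbf{A dimension-free clock.} The program $S_t$ bounds reachable information from both sides, for every binary ensemble and every noise level (Theorem~\ref{thm:clock}).
\item \textbf{Maximal separation.} There are ensembles whose BS information tends to zero while no unraveling asymptotically improves on keeping or resetting the state. Equalizing BS information then gives the worst possible allocation of the reverse burden (Theorem~\ref{thm:maximal} and Corollary~\ref{cor:schedule}).
\item \textbf{Sharp comparison laws.} We determine the worst ratio $W_\lambda/B_\lambda$ up to universal constants for all $d\ge3$ and $0<\lambda<1$ (Theorem~\ref{thm:ratio}). We also determine the optimal modulus with which one trajectory can follow $B_\lambda$ at all levels (Theorem~\ref{thm:path}).
\end{itemize}

\section{Related work}
The trajectory model and the channel-constrained value $V_\xi$ are due to \citet{qian2026scheduling}. They give an exact moment formulation and a semi-infinite dual for a fixed starting representation $\xi$. We optimize over $\xi$ as well. Their higher-dimensional example does not separate our two quantities: for two pure source states the initial record determines $X$, so a single step from $\lambda=1$ attains $B_\lambda$. Our constructions use their keep-or-reset refinement and an unnormalized form of their qubit chord transition. The Holevo clock of \citet{qian2026calibrated} concerns recovery by a quantum channel, which is a different reverse problem.

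The static minimum is the reverse-test characterization of maximal $f$-divergences \citep{matsumoto2013}. \citet{dekeijzer2025} extend it to general measures on pure states and use unravelings to prove decay of these divergences. Our lower bounds show how much such an argument must lose for $B$ under depolarization, whichever unraveling is chosen. Dynamical restrictions on ensembles go back to \citet{wiseman2001}, and transport costs between pure-state decompositions are studied by \citet{toth2023} and \citet{beatty2024}. Brownian realizations of depolarization are known; see, for example, \citet{toth2026}.

Several other ingredients are standard. Gaussian decompositions are the Scrooge ensembles of \citet{jozsa1994}. Lemma~\ref{lem:midpoint} describes the midpoint of a Bures geodesic \citep{bhatia2019}. Combining mass removal with transport follows \citet{piccoli2014}. The choice of scales in Appendix~\ref{app:path} is the usual discretization of a $K$-functional in interpolation theory \citep{brudnyi1991}.

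\section{Trajectory model and reachable information}
Let $X$ be uniform on $\{+1,-1\}$. An ensemble $\cE$ consists of two distinct states $\rho_\pm=\sigma\pm\Delta$ on $\C^d$, and its rank is $\rank\sigma$. Logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. On states, depolarization with retention $\lambda\in(0,1]$ is
\begin{equation}
 \cD_\lambda(\rho)=\lambda\rho+(1-\lambda)\frac{\id}{d}=\lambda(\rho+t\id),
 \qquad t=\frac{1-\lambda}{\lambda d}.
\label{eq:t}
\end{equation}
Whenever $\lambda$ and $t$ appear together, they are related by \eqref{eq:t}.

A representation $\xi$ is a finite decomposition $\rho_x=\sum_kq(k|x)P_k$ into distinct pure states. A trajectory starts from a representation. At a step of retention $a$, it replaces the current pure state $P$ by a random pure state with mean $\cD_a(P)$, using a kernel that does not depend on $X$. The value $V_\xi(a)$ is the least information about $X$ after one such step from $\xi$.

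\begin{definition}[Static and reachable information]
Let $D_{\rm BS}(\rho\|\tau)=\Tr[\tau A\log A]$ with $A=\tau^{-1/2}\rho\tau^{-1/2}$, computed on the support of $\tau$. Define
\[
 B_\lambda=\frac12\sum_\pm D_{\rm BS}\bigl(\cD_\lambda(\rho_\pm)\,\|\,\cD_\lambda(\sigma)\bigr),
 \qquad W_\lambda=\inf_\xi V_\xi(\lambda).
\]
\end{definition}

The keep-or-reset refinement keeps $P$ with probability $\lambda$ and otherwise draws a uniformly random basis state. This refinement and the BS envelope \citep{qian2026scheduling} give
\begin{equation}
 B_\lambda\le W_\lambda\le\lambda\log2.
\label{eq:trivial}
\end{equation}
It is convenient to replace $B_\lambda$ by a quadratic expression (Appendix~\ref{app:tools}):
\begin{equation}
 \tfrac12\lambda\,b(t)\le B_\lambda\le\lambda\,b(t),
 \qquad b(t):=\Tr\bigl[\Delta(\sigma+t\id)^{-1}\Delta\bigr]\le1.
\label{eq:b}
\end{equation}

\begin{proposition}[Reduction to a joint law]
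\label{prop:relax}
For $0<\lambda<1$, $W_\lambda$ is the infimum of $I(X{:}Q)$ over all joint laws of $X$ and two pure states $P,Q$ such that
\begin{equation}
 \E[P\mid X]=\rho_X,\qquad \E[Q\mid X,P]=\cD_\lambda(P).
\label{eq:law}
\end{equation}
\end{proposition}
The initial and current states of any trajectory satisfy \eqref{eq:law}. Hence $W_\lambda$ bounds from below the information in every trajectory at cumulative retention $\lambda$, whatever the number of steps and however far ahead they were planned.

\section{A dimension-free information clock}
For positive operators, let $\dB(\rho,\tau)=\min_{U\text{ unitary}}\|\rho^{1/2}U-\tau^{1/2}\|_2$ be the Bures distance.

\begin{definition}[Semidefinite clock]
For $t>0$, let $S_t$ be the infimum of
\begin{equation}
 \sum_\pm\Tr(\rho_\pm-\rho'_\pm)
 +\frac1t\sum_\pm\dB(\rho'_\pm,\tau_\pm)^2
 +\frac{\|\tau_+-\tau_-\|_2}{\sqrt t}
\label{eq:S}
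\end{equation}
over operators satisfying
\begin{equation}
 0\preceq\rho'_\pm\preceq\rho_\pm,\qquad\tau_\pm\succeq0,\qquad\|\tau_+-\tau_-\|\le t.
\label{eq:Sconstraints}
\end{equation}
\end{definition}
The squared Bures distance has a semidefinite representation through the fidelity \citep{watrous2013}. Thus $S_t$ is a semidefinite program with $O(d^2)$ variables and constraint matrices of size polynomial in $d$.

\begin{theorem}[Dimension-free characterization]
\label{thm:clock}
Let $\theta=2^{-11}$. For every $d\ge2$, every ensemble, and every $0<\lambda<1$,
\begin{equation}
 S_t^{\,2}\ \lesssim\ \frac{W_\lambda}{\lambda}\ \lesssim\ S_{\theta t}.
\end{equation}
\end{theorem}

\paragraph{Proof idea.}
For the lower bound, take the common part of the two output laws. Conditional on the initial state $P$, its barycenter is dominated by $\lambda(P+t\id)$. A Schur complement splits it into a rank-one term close to a multiple of $P$ and a remainder of norm at most $\lambda t$. Averaging gives a feasible point of the program (Appendix~\ref{app:lower}).

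For the upper bound, let $D=(\tau_+-\tau_-)/2$. Gaussian vectors with covariances $\tau_\pm$ have the same law after independent noise of covariance $|D|\mp D$ is added. Chord transitions absorb the Bures error, and the unused noise restores the required density operators. The difficulty is that a branch with vector $z$ owns only $t|z|^2\id$ of noise, so short vectors cannot afford the step. We make short vectors rare and let the noise of the other branches supply their missing outputs (Appendix~\ref{app:upper}).

\medskip
Without the last constraint in \eqref{eq:Sconstraints}, the value of the program would be $O(\sqrt{B_\lambda/\lambda})$, by Lemma~\ref{lem:trim} with $\kappa=0$. This constraint is therefore responsible for the separation in Theorem~\ref{thm:maximal} below.

\section{The size of the static--dynamic gap}
One family gives all our separations. Let $n\ge1$ and $0<c,p\le1$. Let $\Psi_\pm$ be the pure qubit states with Bloch vectors $(\pm c,0,\sqrt{1-c^2})$. On $(\C^2\otimes\C^n)\oplus\C e\subseteq\C^d$, with $e$ a unit vector, put
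\begin{equation}
 \rho_\pm=p\,\Psi_\pm\otimes\frac{\id_n}{n}+(1-p)\,ee^*.
\label{eq:family}
\end{equation}
The vector $e$ is omitted when $p=1$.

\begin{theorem}[Maximal separation]
\label{thm:maximal}
For $d\ge4$, take $p=1$, $n=\lfloor\sqrt d\rfloor$ and $c=d^{-3/8}$ in \eqref{eq:family}. Then $B_1=\log2$ and
\[
 B_\lambda\le\frac{d^{-1/4}}{1-\lambda}\qquad(0<\lambda<1).
\]
For every $\lambda_*\in(0,1)$, however, $W_\lambda/\lambda\to\log2$ uniformly on $[\lambda_*,1)$ as $d\to\infty$.
\end{theorem}
The reason is that every pure state in the support of $\rho_\pm$ gives the same expectation $\pm c$ to one observable. This leaves no freedom to a clever initial representation. An unraveling perturbs the expectation by $O(\sqrt t+nt)$, so the source remains readable while $c\gg\sqrt t+nt$. BS information is already small when $c\ll\sqrt{nt}$.

For a $T$-step trajectory, write $J_k$ for the information after step $k$. The reverse burden of that step is $J_{k-1}-J_k$.

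\begin{corollary}[Failure of BS equalization]
\label{cor:schedule}
Fix $T\ge2$. For the ensembles of Theorem~\ref{thm:maximal}, choose cumulative retentions with $B_{\lambda_k}=(1-k/T)\log2$. Every trajectory on this grid with $J_T=0$ has $J_0=\log2$ and last-step burden $\log2-o(1)$ as $d\to\infty$.
\end{corollary}
\begin{proof}
We have $J_0\ge B_1=\log2$. The bound on $B_\lambda$ gives $1-\lambda_{T-1}\le Td^{-1/4}/\log2$. Hence $J_{T-1}\ge W_{\lambda_{T-1}}\to\log2$.
\end{proof}
The channel-constrained schedule of \citet{qian2026scheduling} has every burden equal to $J_0/T$. BS equalization thus loses a factor tending to $T$, and no schedule can lose more.

\begin{theorem}[Sharp ratio]
\label{thm:ratio}
For every $d\ge3$ and $0<\lambda<1$,
\begin{equation}
 \sup_{\cE}\frac{W_\lambda}{B_\lambda}\ \asymp\ 1+\sqrt{\frac{\lambda d}{1-\lambda}}.
\end{equation}
The lower bound holds for ensembles of rank at most three.
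\end{theorem}
In particular, the ratio is unbounded for qutrits as $\lambda\to1$, whereas it equals one for qubits. The upper bound removes a part of the source of weight $O(\sqrt t+b(t)/\sqrt t)$, after which the construction for Theorem~\ref{thm:clock} applies (Appendix~\ref{app:ratio}).

The theorem also settles any fixed grid $1>\lambda_1>\dots>\lambda_m>0$. The best value of $\max_kJ_k/B_{\lambda_k}$ over trajectories is of order $\sqrt d$ for the worst ensemble, with constants depending only on the grid. For the upper bound, take a nearly optimal first step and use $J_k\le J_1$. The ratios $B_{\lambda_1}/B_{\lambda_k}$ are bounded independently of $d$ by \eqref{eq:b}, because $tb(t)$ increases.

\section{One trajectory for all noise levels}
The upper bounds above choose a trajectory for one target level. The next result holds at every level simultaneously, with forward kernels that do not depend on the ensemble.

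\begin{theorem}[Optimal modulus along a trajectory]
\label{thm:path}
\mbox{}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every ensemble of rank $r$ has a finite representation with the following property. The trajectory $(K_\lambda)$ that starts from it, follows Brownian motion on pure states for $\lambda\ge1/2$, and uses keep-or-reset afterwards satisfies
\[
 I(X{:}K_\lambda)\lesssim\sqrt{rB_\lambda}\qquad\text{for all }\lambda\in[0,1].
\]
\item For $3\le r\le d$ and $0<\beta\le1/r$, there are an ensemble of rank at most $r$ and a retention $\lambda\in[1/2,1)$ with $B_\lambda\le\beta$ and $W_\lambda\ge\sqrt{r\beta}/100$.
\end{enumerate}
\end{theorem}

\paragraph{Proof idea.}
We split the pair $\rho_\pm$ into layers of geometrically decreasing weight. Within each layer the pure states of the two sources are matched in pairs, and heavier layers have closer pairs. At a given noise level, Brownian motion has nearly merged the pairs in the heavy layers, and the other layers have little total weight (Appendix~\ref{app:path}).

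\section{Discussion and conclusion}
Reachability is a leading-order constraint on information schedules. BS information can vanish while every trajectory still identifies the source. For rank $r\ge3$, the threshold below which it guarantees erasure is of order $1/r$. The program $S_t$ gives a criterion with no dependence on rank or dimension.

Some limits should be noted. Theorem~\ref{thm:clock} loses a square, and we have not optimized any constants. The constructions for Theorems~\ref{thm:clock} and~\ref{thm:ratio} may start from a record that determines $X$, and we do not claim that one trajectory follows $S_t$ at all levels. Whether some trajectory does so in a suitable approximate sense is open. So is the corresponding theory for more than two sources.

\appendix

\section{Conventions and operator decompositions}
\label{app:tools}

\subsection{Measures on pure states}
For a finite measure $\nu$ on pure states, write $\Lambda(\nu)=\int Q\,\nu(\dd Q)$. For a vector $v$, let $\at v$ be the atom of mass $|v|^2$ at $vv^*/|v|^2$, with $\at0=0$. Thus $\Lambda(\at v)=vv^*$.

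For finite measures $\nu_\pm$, let $\bar\nu=(\nu_++\nu_-)/2$ and $\dd\nu_\pm=(1\pm a)\dd\bar\nu$, and define
\[
 \chi(\nu_+,\nu_-)=\int a^2\,\dd\bar\nu.
\]
This is an $f$-divergence, so it is positively homogeneous and subadditive in the pair. It is at most the mass of $\bar\nu$. If $\nu_\pm$ are the laws of $Q$ given $X=\pm1$, then $a=\E[X|Q]$ and
\[
 I(X{:}Q)=\E\varphi(a^2),\qquad\varphi(u)=\sum_{k\ge1}\frac{u^k}{2k(2k-1)}.
\]
The function $\varphi$ is continuous, convex and increasing on $[0,1]$, with $\varphi(1)=\log2$ and $u/2\le\varphi(u)\le u$. Therefore
\begin{equation}
 \tfrac12\chi\le I(X{:}Q)\le\chi\le\tfrac12\|\nu_+-\nu_-\|_1.
\label{eq:chi}
\end{equation}

Suppose $R\pm D\succeq0$, and let $(a_k,u_k)$ be orthonormal eigenpairs of $A=R^{-1/2}DR^{-1/2}$ on the support of $R$. Matsumoto's reverse test is
\begin{equation}
 \gamma_\pm=\sum_k(1\pm a_k)\at{R^{1/2}u_k},\qquad
 \Lambda(\gamma_\pm)=R\pm D,\qquad
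 \chi(\gamma_+,\gamma_-)=\Tr[DR^{-1}D].
\label{eq:static}
\end{equation}
For $R=\lambda(\sigma+t\id)$ and $D=\lambda\Delta$, the definition gives $B_\lambda=\Tr[R\varphi(A^2)]$. This proves the comparison in \eqref{eq:b}. Also $b(t)\le b(0)\le1$, because $\sigma^{-1/2}\Delta\sigma^{-1/2}$ is a contraction.

We use the standard facts that $\dB$ is a metric and that
\begin{equation}
 \dB(\E zz^*,\E z'z'^*)^2\le\E|z-z'|^2
\label{eq:bures}
\end{equation}
for jointly distributed random vectors \citep{bhatia2019}. Directly from the definition,
\[
 \bigl|\sqrt{\Tr\rho}-\sqrt{\Tr\tau}\bigr|\le\dB(\rho,\tau),\qquad
 \|\rho-\tau\|_2\le\dB(\rho,\tau)\bigl(2\sqrt{\Tr\rho}+\dB(\rho,\tau)\bigr).
\]
All Gaussian vectors below are centered and circularly symmetric.

\begin{proof}[Proof of Proposition~\ref{prop:relax}]
Every representation and refinement gives a law satisfying \eqref{eq:law}. Conversely, take such a law and $0<\varepsilon<1$. Partition the pure states into finitely many Borel cells of operator-norm diameter at most $\varepsilon t/2$. For each source and cell, Carath\'eodory's theorem replaces the law of $P$ on the cell by finitely many atoms in its closure, with the same mass and barycenter.

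We can make the atoms of the two sources disjoint. This is automatic if both states are pure. Otherwise, say $\rank\rho_+\ge2$. Write its decomposition as $\rho_+=ZZ^*$, with one nonzero column per atom, and replace $Z$ by $ZU$ for a unitary $U$. For Haar-almost every $U$, no column of $ZU$ is parallel to an atom of $\rho_-$. Choose such a $U$ so close to $\id$ that the atoms move by at most $\varepsilon t/2$ and the weights by at most $\varepsilon$ in total variation.

Let $P'$ be an atom coming from a given source and cell. Let $\bar P$ and $\nu$ be the conditional mean of $P$ and the conditional law of $Q$ for that source and cell. Then $\|P'-\bar P\|\le\varepsilon t$, so
\[
 \cD_\lambda(P')\succeq(1-\varepsilon)\lambda(\bar P+t\id)=(1-\varepsilon)\Lambda(\nu).
\]
Refine $P'$ into $(1-\varepsilon)\nu$ plus any decomposition of the difference. Average the kernels of coinciding atoms. The result is source-blind, since each atom belongs to only one source. Its output laws are within $2\varepsilon$ of the original ones in total variation. For binary $X$, mutual information is continuous in total variation, so we may let $\varepsilon\to0$.
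\end{proof}

\subsection{Two decompositions}
In this subsection $\rho_\pm=\sigma\pm\Delta\succeq0$ may have arbitrary traces.

\begin{lemma}[Bures midpoint]
\label{lem:midpoint}
There are a Hermitian contraction $C$ and an operator $0\preceq M\preceq\sigma$ with $\rho_\pm=(\id\pm C)M(\id\pm C)$ and $\|CM\|_2\le\|\Delta\|_2$.
\end{lemma}
\begin{proof}
If both operators are positive definite, let $Y\succ0$ solve $Y\rho_+Y=\rho_-$. Take $C=(\id-Y)(\id+Y)^{-1}$ and $M=\frac14(\id+Y)\rho_+(\id+Y)$. This gives the factorization, and hence $\sigma=M+CMC$ and $\Delta=CM+MC$. In an eigenbasis of $M$, we have $|(CM)_{ij}|=|C_{ij}|m_j\le|C_{ij}|(m_i+m_j)=|\Delta_{ij}|$. The general case follows by compactness.
\end{proof}

\begin{lemma}[Trimming]
\label{lem:trim}
Let $t>0$, $b=\Tr[\Delta(\sigma+t\id)^{-1}\Delta]$ and $0\le\kappa\le1/4$. There are numbers $a_k\in[-1,1]$ and vectors $v_k\perp w_k$ with
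\begin{equation}
 |w_k|\le|v_k|,\qquad\sum_k|v_k|^2\le\Tr\sigma,\qquad
 \sum_k\bigl(a_k^2|v_k|^2+|w_k|^2\bigr)\le2b,
\label{eq:trimvectors}
\end{equation}
such that the following holds. Put $\kappa_k=\max\{\kappa,|a_k|\}$ and
\[
 F_\pm=\sum_k(\kappa_k\pm a_k)\,\ell_k^\pm(\ell_k^\pm)^*,\qquad
 \ell_k^\pm=v_k\pm\frac{w_k}{1\pm a_k},
\]
omitting terms with zero coefficient. Then $0\preceq F_\pm\preceq\rho_\pm$, the two $k$th terms have total trace at most $6\kappa_k|v_k|^2$, and
\begin{equation}
 \tfrac12\Tr(F_++F_-)\le3\kappa\Tr\sigma+3\sqrt{2b\Tr\sigma},\qquad
 \bigl\|\Delta-\tfrac12(F_+-F_-)\bigr\|_2\le9\sqrt{tb}.
\label{eq:trim}
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projector of $\sigma$ on $(t,\infty)$, let $E=\id-\Pi$, and let $Y=\sigma^{-1/2}\Pi$. Put $A=Y\Delta Y$ and $Z=E\Delta Y$. Since $\sigma^{-1/2}\Delta\sigma^{-1/2}$ is a contraction, $\|A\|\le1$ and $\|Z\|\le\sqrt t$. Let $(a_k,u_k)$ be orthonormal eigenpairs of $A$ on the range of $\Pi$, and set $v_k=\sigma^{1/2}u_k$ and $w_k=Zu_k$. Then $v_k\perp w_k$ and $|w_k|^2\le t\le|v_k|^2$. Since $\Delta Yu_k=a_kv_k+w_k$,
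\begin{equation}
 \sum_k\bigl(a_k^2|v_k|^2+|w_k|^2\bigr)+\frac{\|\Delta E\|_2^2}{t}
 =\|\Delta Y\|_2^2+\frac{\|\Delta E\|_2^2}{t}\le2b.
\label{eq:split}
\end{equation}
This proves \eqref{eq:trimvectors}.

Define $h(a)=(\max\{\kappa,|a|\}+a)/(1+a)^2$ for $a>-\kappa$, and $h(a)=0$ otherwise. With $p_k^\pm=\rho_\pm Yu_k=(1\pm a_k)v_k\pm w_k$, we have
\[
 F_\pm=\sum_kh(\pm a_k)\,p_k^\pm(p_k^\pm)^*.
\]
For each sign, the vectors $\rho_\pm^{1/2}Yu_k$ are orthogonal with squared norms $1\pm a_k$. Since $(1+a)h(a)\le1$, Bessel's inequality gives $F_\pm\preceq\rho_\pm$. A nonzero term has $1\pm a_k\ge3/4$, so $|\ell_k^\pm|^2\le3|v_k|^2$. The trace bounds follow from this and Cauchy--Schwarz.

Differentiating on $[-\kappa,\kappa]$ and $[\kappa,1]$ shows that $h(a)$ and $(1+a)h(a)$ are $2$-Lipschitz on $[-1,1]$. Both equal $\kappa$ at zero. Hence the functions
\[
 h_1(a)=\tfrac12\bigl[(1+a)h(a)+(1-a)h(-a)\bigr]-\kappa,\qquad
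 h_2(a)=\tfrac12\bigl[h(a)-h(-a)\bigr]
\]
are bounded in absolute value by $2|a|$. Expand $F_\pm$ and use $\sum_ka_kv_kv_k^*=\Pi\Delta\Pi$ and $\sum_kw_kv_k^*=E\Delta\Pi$. This gives
\begin{align*}
 \Delta-\tfrac12(F_+-F_-)={}&\bigl[E\Delta E+(1-\kappa)(E\Delta\Pi+\Pi\Delta E)\bigr]\\
 &-\bigl[Zh_1(A)\sigma^{1/2}+\sigma^{1/2}h_1(A)Z^*\bigr]-Zh_2(A)Z^*.
\end{align*}
By \eqref{eq:split}, $\|\Delta E\|_2^2\le2tb$, $\|A\sigma^{1/2}\|_2^2\le2b$ and $\|A\|_2^2\le2b/t$. The three terms therefore have Hilbert--Schmidt norms at most $2\sqrt{tb}$, $4\sqrt{tb}$ and $2\sqrt{2tb}$. Their sum is at most $9\sqrt{tb}$.
\end{proof}

\section{Lower bounds for every trajectory}
\label{app:lower}
Fix a joint law satisfying \eqref{eq:law}. Let $\nu_\pm$ be the conditional laws of $Q$, let $a=\E[X|Q]$ and $\chi=\E a^2$, and write $P=\psi\psi^*$. Let $\E_\pm$ denote expectation given $X=\pm1$.

\subsection{The lower bound in Theorem~\ref{thm:clock}}
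Put $w=\chi/\lambda$. Define $k_\pm(Q)=2|a|/(1+|a|)$ when $\pm a>0$, and $k_\pm(Q)=0$ otherwise. Then
\begin{equation}
 (1-k_+)\nu_+=(1-|a|)\bar\nu=(1-k_-)\nu_-.
\label{eq:common}
\end{equation}
Let $\gamma=\lambda^{-1}\E[k_X^2\mid X,P]$. It satisfies $\E_+\gamma+\E_-\gamma\le4w$.

Let $V=(P+t\id)^{1/2}$ and define $\Omega$ by $V\Omega V=\lambda^{-1}\E[k_XQ\mid X,P]$. By \eqref{eq:law}, $0\preceq\Omega\preceq\id$. Write $Q=\phi\phi^*$. For any matrix $Y$, Cauchy--Schwarz gives
\[
 |\Tr[Y\Omega V]|\le\lambda^{-1}\E\bigl[k_X\,|YV^{-1}\phi|\bigm|X,P\bigr]\le\sqrt\gamma\,\|Y\|_2.
\]
Hence $\|\Omega V\|_2^2\le\gamma$. With respect to $\C\psi\oplus\psi^\perp$, we can therefore write
\[
 \Omega=\begin{pmatrix}m&u^*\\u&N\end{pmatrix},\qquad m^2+|u|^2+t\|N\|_2^2\le\gamma.
\]
From $\Omega^2\preceq\Omega$ we get $|u|^2\le m(1-m)$. Put $\tilde u=u/\sqrt{1-m}$, with $\tilde u=0$ if $m=1$. Then $|\tilde u|^2\le m\le\sqrt\gamma$. Considering $m\le1/2$ and $m>1/2$ separately also gives $|\tilde u|^2\le2\gamma$.

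Set
\[
 v=\sqrt{1-m}\,\psi-\sqrt{\frac t{1+t}}\,\tilde u,\qquad H=P+N+\tilde u\tilde u^*.
\]
The Schur complement of $\id-\Omega$ is positive, so $0\preceq H\preceq\id$. Block multiplication gives
\[
 V(\id-\Omega)V=(1+t)vv^*+t(\id-H).
\]
By \eqref{eq:common}, the left side has the same mean under $\E_+$ and $\E_-$. Define $\rho'_\pm=\E_\pm[(1-m)P]$ and $\tau_\pm=\E_\pm vv^*$. Then
\[
 \tau_+-\tau_-=\frac t{1+t}(\E_+H-\E_-H),
\]
so the constraints \eqref{eq:Sconstraints} hold.

We now bound the objective. First, $\Tr(\rho_\pm-\rho'_\pm)=\E_\pm m\le2\sqrt w$. Second, \eqref{eq:bures} gives $\dB(\rho'_\pm,\tau_\pm)^2\le t\,\E_\pm|\tilde u|^2\le8tw$. Third, $\chi\ge I(X{:}Q)\ge B_\lambda$ implies $\|\Delta\|_2^2\le(1+t)b(t)\le2(1+t)w$. Therefore
\[
 \|\tau_+-\tau_-\|_2\le\frac t{1+t}\Bigl(2\|\Delta\|_2+4\sqrt w\,(t^{-1/2}+1)\Bigr)\lesssim\sqrt{tw}.
\]
Thus $S_t\lesssim\sqrt w+w$. Use $w\le2I(X{:}Q)/\lambda$, take the infimum over laws, and recall that $W_\lambda/\lambda\le1$. This gives $S_t^2\lesssim W_\lambda/\lambda$.\qed

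\subsection{The separating family}
Consider \eqref{eq:family}. Let $\Pi$ project onto $\C^2\otimes\C^n$, and let $L$ be the first Pauli matrix tensored with $\id_n$, extended by zero. Then $\Delta=\frac{pc}{2n}L$, so
\begin{equation}
 B_\lambda\le\frac{\lambda\|\Delta\|_2^2}{t}=\frac{\lambda p^2c^2}{2nt}.
\label{eq:Bfamily}
\end{equation}
Put $L_x=L-xc\Pi$. Then $\|L_x\|_1=2n$ and $\Tr[\rho_xL_x^2]=p(1-c^2)\le p$. The compression of $L_x$ to the support of $\rho_x$ vanishes, so $\psi^*L_X\psi=0$ almost surely.

Write $Q=\phi\phi^*$ with $\phi=\alpha\psi+g$ and $g\perp\psi$. By \eqref{eq:law},
\[
 \E[gg^*\mid X,P]=\lambda t(\id-P),\qquad\E|\alpha|^2=\lambda(1+t),\qquad|\alpha|\le1.
\]
With $R=\Tr[\Pi Q]\in[0,1]$, we have
\[
 \Tr[LQ]=cXR+N_1+N_2,\qquad N_1=2\operatorname{Re}(\bar\alpha\,\psi^*L_Xg),\qquad N_2=g^*L_Xg.
\]
The conditional covariance of $g$ gives $\E|\psi^*L_Xg|^2\le\lambda tp$. Consequently
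\begin{equation}
 \E N_1^2\le4\lambda tp,\qquad\E|N_1|\le2\lambda\sqrt{t(1+t)p},\qquad\E|N_2|\le2\lambda nt.
\label{eq:noise}
\end{equation}
Now $\lambda pc=\E[X\Tr(LQ)]=\E[a\Tr(LQ)]$ and $\E[aXR]=\E[a^2R]$. Hence
\begin{equation}
 \lambda pc=c\,\E[a^2R]+\E[aN_1]+\E[aN_2].
\label{eq:identity}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:maximal}]
Here $\sigma^{-1/2}\Delta\sigma^{-1/2}=L$, so $B_1=\varphi(1)=\log2$. The bound on $B_\lambda$ follows from \eqref{eq:Bfamily} and $2n\ge\sqrt d$.

Let $\delta=2(\sqrt{t(1+t)}+nt)/c$. On $[\lambda_*,1)$ we have $t\le1/(\lambda_*d)$, so $\delta=O(d^{-1/8})$ uniformly. Equations \eqref{eq:noise} and \eqref{eq:identity} give $\E[a^2R]\ge\lambda(1-\delta)$. Moreover, $\E R=\lambda(1+2nt)$ lies between $\lambda$ and $\lambda(1+\delta)$. For $\delta\le1$, Jensen's inequality yields
\[
 I(X{:}Q)\ge\E[R\varphi(a^2)]\ge\lambda\,\varphi\!\left(\frac{1-\delta}{1+\delta}\right).
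\]
Together with \eqref{eq:trivial}, this proves the uniform limit.
\end{proof}

\begin{lemma}
\label{lem:family}
Suppose $t\le1/64$, $2n+1\le d$, $n\sqrt t\le p\le1$ and $c=8\sqrt t$. Then the ensemble \eqref{eq:family} satisfies $W_\lambda\ge\lambda p/4$ and $B_\lambda\le32\lambda p^2/n$.
\end{lemma}
\begin{proof}
Let $u=\chi/(\lambda p)$. Divide \eqref{eq:identity} by $\lambda pc$, and use $R\le1$ and $\E[aN_1]\le\sqrt{\chi\,\E N_1^2}$. This gives $1\le u+\sqrt u/4+1/4$, so $u\ge1/2$. Now apply \eqref{eq:chi} and \eqref{eq:Bfamily}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ratio}]
For $t\le1/64$, take $n=1$ and $p=\sqrt t$ in Lemma~\ref{lem:family}. Then $W_\lambda/B_\lambda\ge1/(128\sqrt t)$. For $t>1/64$, the bound $W_\lambda\ge B_\lambda$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}(ii)]
Take $n=\lfloor(r-1)/2\rfloor\ge r/4$ and $p=\sqrt{n\beta/32}$. Choose $0<t\le\min\{1/64,1/d,p^2/n^2\}$. Then $\lambda\ge1/2$, and Lemma~\ref{lem:family} gives $B_\lambda\le\beta$ and $W_\lambda\ge p/8\ge\sqrt{r\beta}/100$.
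\end{proof}

\section{Constructing refinements from the clock}
\label{app:upper}
Recall that $\theta=2^{-11}$. Fix a universal $t_0\in(0,2^{-12}]$ such that
\begin{equation}
 \exp(-t^{-1/3}/24)\le t/16\qquad(0<t\le t_0).
\label{eq:t0}
\end{equation}

\subsection{Moves and their completion}
Fix $t>0$. A \emph{move} of an operator $\rho\succeq0$ consists of a finite measure $\mathbb M$ on a space of labels and two objects for each label. The first is a vector $z$, and we require $\int zz^*\,\dd\mathbb M=\rho$. The second is a centered random increment $g$, with covariance $G=\E gg^*$. The \emph{output} and the \emph{used noise} of the move are
\[
 \nu=\int\E\,\at{z+g}\,\dd\mathbb M,\qquad U=\int G\,\dd\mathbb M,
\]
so that $\Lambda(\nu)=\rho+U$. A label is \emph{bad} if $\|G\|>t|z|^2/8$, and \emph{good} otherwise. The \emph{defect} of the move is $\|\int_{\rm bad}(zz^*+G)\,\dd\mathbb M\|$. The \emph{cost} of a pair of moves is
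\[
 \chi(\nu_+,\nu_-)+\|U_+-U_-\|_2^2/t.
\]
Moves are added by taking the disjoint union of their labels. Defects are subadditive, and the cost of a sum of at most three pairs is at most three times the sum of their costs. The \emph{idle} moves of $F_\pm$, with $g=0$, have no defect and cost at most $\frac12\Tr(F_++F_-)$.

\begin{lemma}[Completion]
\label{lem:complete}
If the states $\rho_\pm$ have moves with defects at most $t/8$ and cost $\epsilon$, then $W_\lambda\le\lambda\epsilon$.
\end{lemma}
\begin{proof}
We assign to each label a measure with barycenter $zz^*+t|z|^2\id$. A good label first receives $\E\,\at{z+g}$ and a decomposition of $t|z|^2\id/8-G$. A bad label first receives a decomposition of $zz^*+t|z|^2\id/8$. Gaussian decompositions provide measurable choices.

Let $\alpha_\pm$ be the integral of these decompositions, and let $\beta_\pm$ be the part of $\nu_\pm$ that comes from bad labels. The measures assigned so far integrate to $\nu_\pm-\beta_\pm+\alpha_\pm$. Since $\int|z|^2\dd\mathbb M_\pm=1$, we have $\Lambda(\alpha_\pm)\preceq t\id/4$ and $\Lambda(\beta_\pm)\preceq t\id/8$. Thus
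\[
 R_\pm:=\tfrac78t\id-\Lambda(\beta_\pm)-\Lambda(\alpha_\mp)\succeq\tfrac12t\id.
\]
Let $\gamma_\pm$ be the measures \eqref{eq:static} with barycenters $R_\pm$. Give each label the additional measure $|z|^2(\beta_\pm+\alpha_\mp+\gamma_\pm)$. Its barycenter is now as required.

Given $X$, draw a label from $|z|^2\mathbb M_X$ and set $P=zz^*/|z|^2$. Draw $Q$ from $\lambda|z|^{-2}$ times the measure assigned to the label. Labels with $z=0$ were assigned the zero measure and play no role. Then \eqref{eq:law} holds, and the conditional laws of $Q$ are
\[
 \lambda(\nu_\pm+\alpha_++\alpha_-+\gamma_\pm).
\]
Their barycenters are $\lambda(\rho_\pm+t\id)$, which shows that $R_+-R_-=U_--U_+$. By \eqref{eq:static}, $\chi(\gamma_+,\gamma_-)\le\|U_+-U_-\|_2^2/(2t)$. Subadditivity of $\chi$, \eqref{eq:chi} and Proposition~\ref{prop:relax} finish the proof.
\end{proof}

\begin{lemma}[Chord step]
\label{lem:chord}
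Let $t\le1$, $v_\pm\in\C^d$ and $m=\min_\pm|v_\pm|^2$. There are centered increments $g_\pm$ with a common covariance of norm at most $\theta tm$ such that, for $|\alpha|\le1/2$,
\[
 \chi\bigl((1+\alpha)\E\,\at{v_++g_+},\,(1-\alpha)\E\,\at{v_-+g_-}\bigr)
 \lesssim\alpha^2m+|v_+-v_-|^2/t.
\]
\end{lemma}
\begin{proof}
Write $v_\pm=x\pm y$. If $y=0$, take $g_\pm=0$. Otherwise let $s^2=1+\theta tm/|y|^2$, and replace $v_\pm$ by $x+\varepsilon sy$, where $\varepsilon$ is a random sign with mean $\pm1/s$. Both increments are centered and have covariance $(s^2-1)yy^*$. The divergence is at most
\[
 \sum_{\varepsilon=\pm1}\frac{(\alpha+\varepsilon/s)^2}{2(1+\alpha\varepsilon/s)}\,|x+\varepsilon sy|^2
 \le4(\alpha^2+s^{-2})(|x|^2+s^2|y|^2).
\]
Now use $|x|^2+s^2|y|^2\le3(m+|y|^2)$ and $s^{-2}(m+|y|^2)\le|y|^2/(\theta t)$.
\end{proof}

\subsection{Cancelling a difference of small operator norm}
\begin{lemma}[Cancellation]
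\label{lem:cancel}
Let $t\le t_0$, let $\rho'_\pm,\tau_\pm\succeq0$, and put $D=(\tau_+-\tau_-)/2$. Suppose that
\[
 \tfrac34\le\Tr\rho'_\pm\le1,\qquad\dB(\rho'_\pm,\tau_\pm)^2\le\theta t,\qquad\|D\|\le\theta t.
\]
Then $\rho'_\pm$ have moves with defects at most $t/8$ and cost
\[
 \lesssim\frac1t\sum_\pm\dB(\rho'_\pm,\tau_\pm)^2+\frac{\|D\|_2^2}{t}
 +\min\Bigl\{\frac{\|D\|_2^2}{t^{4/3}},\,t^{1/3}\Bigr\}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: make the large eigenvalues agree.}
Let $\eta=t^{1/3}$ and $\bar\tau=(\tau_++\tau_-)/2$. Let $\Pi$ be the spectral projector of $\bar\tau$ on $(\eta,\infty)$, and let $E=\id-\Pi$. Since $\Tr\bar\tau\le2$, the rank of $\Pi$ is at most $2/\eta$. The operators $T_\pm=\Pi\tau_\pm\Pi$ are at least $\eta/2$ on the range of $\Pi$, where we take their inverses. Block Cholesky factorization gives $\tau_\pm=Z_\pm Z_\pm^*+\Sigma_\pm$, where
\[
 Z_\pm=T_\pm^{1/2}\pm EDT_\pm^{-1/2},\qquad
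 \Sigma_\pm=E\tau_\pm E-EDT_\pm^{-1}DE,\qquad0\preceq\Sigma_\pm\preceq2\eta E.
\]
Put $\hat\tau_\pm=\bar\tau\Pi+\Sigma_\pm$ and $\hat D=(\Sigma_+-\Sigma_-)/2$. Since $\|T_+^{-1}-T_-^{-1}\|\le2/\eta$ and $\|D\|\le\eta$,
\[
 \|\hat D\|\le2\theta t,\qquad\|\hat D\|_2\le2\|D\|_2.
\]
Comparing matrix entries between eigenbases of $T_\pm$ and $\bar\tau\Pi$ gives $\|T_\pm^{1/2}-\bar\tau^{1/2}\Pi\|_2\le\|\Pi D\Pi\|_2/\sqrt\eta$. Hence, by \eqref{eq:bures},
\begin{equation}
 \dB(\tau_\pm,\hat\tau_\pm)^2\le\|Z_\pm-\bar\tau^{1/2}\Pi\|_2^2\le\frac{2\|D\Pi\|_2^2}{\eta}
 \le\min\Bigl\{\frac{2\|D\|_2^2}{\eta},\frac{4\theta^2t^2}{\eta^2}\Bigr\}.
\label{eq:pinch}
\end{equation}
In particular, $\delta_\pm:=\dB(\rho'_\pm,\hat\tau_\pm)\le2\sqrt{\theta t}$, and so $2/3\le\Tr\hat\tau_\pm\le2$.

\emph{Step 2: choose initial vectors that are rarely short.}
Let $\zeta$ have independent coordinates in an eigenbasis of $\bar\tau$, namely uniform signs on the range of $\Pi$ and standard complex Gaussians on the range of $E$. Then $\E\zeta\zeta^*=\id$. Use $\zeta$ as the label, and set
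\[
 \hat z_\pm=\hat\tau_\pm^{1/2}\zeta,\qquad z_\pm=(\rho'_\pm)^{1/2}O_\pm\zeta,
\]
where the unitaries $O_\pm$ attain the Bures distances. Thus $\E z_\pm z_\pm^*=\rho'_\pm$ and $\E|z_\pm-\hat z_\pm|^2=\delta_\pm^2$. The squared norm of $\Pi\hat z_\pm$ is the constant $\Tr[\bar\tau\Pi]$. Since $(1+u)^{-1}\le e^{-u/2}$ on $[0,1]$,
\[
 \E e^{-|\hat z_\pm|^2/(2\eta)}
 =\frac{e^{-\Tr[\bar\tau\Pi]/(2\eta)}}{\det(\id+\Sigma_\pm/(2\eta))}
 \le e^{-\Tr\hat\tau_\pm/(4\eta)}\le e^{-1/(6\eta)}.
\]
Markov's inequality and \eqref{eq:t0} now give
\begin{equation}
 \Pr(|z_\pm|<\tfrac14)\le\Pr(|\hat z_\pm|\le\tfrac12)+16\delta_\pm^2
 \le e^{-1/(24\eta)}+64\theta t\le t/8.
\label{eq:short}
\end{equation}

\emph{Step 3: add the noise.}
Let $g'_\pm$ be Gaussian with covariance $|\hat D|\mp\hat D$, independent of the label. This covariance has norm at most $4\theta t$ and trace at most $\Tr(\Sigma_++\Sigma_-)\le4$. The vectors $\hat z_\pm+g'_\pm$ have the same law, because $\Sigma_\pm+|\hat D|\mp\hat D$ does not depend on the sign. Couple the labels and increments of the two sources so that these two vectors coincide. Then $v_\pm=z_\pm+g'_\pm$ satisfy
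\[
 \E|v_+-v_-|^2\le2(\delta_+^2+\delta_-^2).
\]
Apply Lemma~\ref{lem:chord} with $\alpha=0$, conditionally on all these variables. Let $g_\pm$ be the sum of $g'_\pm$ and the chord increment. Given the label of its own source, $g_\pm$ is centered, and its covariance satisfies
\[
 \|G_\pm\|\le4\theta t+\theta t(|z_\pm|^2+4).
\]
If $|z_\pm|\ge1/4$, this is at most $129\theta t|z_\pm|^2$, and the label is good. Otherwise $\|z_\pm z_\pm^*+G_\pm\|\le1$. By \eqref{eq:short}, the defects are at most $t/8$.

The chord covariances agree under the coupling, so $U_+-U_-=-2\hat D$. By convexity and Lemma~\ref{lem:chord}, $\chi(\nu_+,\nu_-)\lesssim(\delta_+^2+\delta_-^2)/t$. The cost bound follows from \eqref{eq:pinch} and the triangle inequality.
\end{proof}

\begin{lemma}[Large noise]
\label{lem:large}
For $t\ge t_0$, we have $W_\lambda\lesssim\lambda b(t)$.
\end{lemma}
\begin{proof}
Take $z$ Gaussian with covariance $\rho_\pm$, and take $g$ independent and Gaussian with covariance $|\Delta|\mp\Delta$. The outputs coincide. Since $\|\Delta\|_2^2\le(1+t)b(t)$, the cost is $4\|\Delta\|_2^2/t\lesssim b(t)$. A bad label has $|z|^2<16\|\Delta\|/t$, so the defects are at most $(2+16/t)\sqrt{(1+t)b(t)}$. For $t\ge t_0$, this is at most $t/8$ whenever $b(t)$ is below a universal positive constant, and then Lemma~\ref{lem:complete} applies. For larger $b(t)$, use \eqref{eq:trivial}.
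\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:clock}}
Take a feasible point for $S_{\theta t}$ with objective value $s$, and let $D=(\tau_+-\tau_-)/2$. We show that $W_\lambda\lesssim\lambda s$. By \eqref{eq:trivial}, we may assume $s\le1/4$. Then
\[
 \Tr\rho'_\pm\ge\tfrac34,\qquad\dB(\rho'_\pm,\tau_\pm)^2\le\theta ts,\qquad
 \|D\|\le\theta t,\qquad2\|D\|_2\le s\sqrt t.
\]

Suppose $t\le t_0$. Apply Lemma~\ref{lem:cancel} to $\rho'_\pm$ and use idle moves for $\rho_\pm-\rho'_\pm$. The minimum in that lemma is at most the geometric mean of its two entries, which is $\|D\|_2/\sqrt t\le s$. The total cost is therefore $O(s)$, and Lemma~\ref{lem:complete} gives the claim.

Suppose $t>t_0$. By Lemma~\ref{lem:large}, it suffices to prove $b(t)\lesssim s$. We have $b(t)\le\|\Delta\|_2^2/t\le1/t$. If one of the Bures distances exceeds one, then $1/t\le s$. Otherwise $\|\rho'_\pm-\tau_\pm\|_2\le3\sqrt{ts}$, and so $2\|\Delta\|_2\le s+6\sqrt{ts}+s\sqrt t$. This gives $\|\Delta\|_2^2/t\lesssim s$.\qed

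\section{The upper bound on the ratio}
\label{app:ratio}
Write $b=b(t)$. To finish Theorem~\ref{thm:ratio}, we must show $W_\lambda\lesssim\lambda b(1+t^{-1/2})$. By Lemma~\ref{lem:large} and \eqref{eq:trivial}, we may assume
\[
 t\le t_0,\qquad b\le c_0\sqrt t,
\]
where $c_0>0$ is a sufficiently small universal constant.

\emph{Step 1: the trimmed part.}
Apply Lemma~\ref{lem:trim} with $\kappa=\sqrt t$. Use idle moves for the terms of $F_\pm$ with $|a_k|>\kappa/2$. These satisfy $\kappa_k\le4a_k^2/\kappa$, so their total trace is $O(b/\sqrt t)$.

Each remaining index $k$ is a label with vectors $\ell_k^\pm$ and weights $\kappa(1\pm a_k/\kappa)$. Here $\min_\pm|\ell_k^\pm|^2\le2|v_k|^2$ and $|\ell_k^+-\ell_k^-|\le4|w_k|$. Apply Lemma~\ref{lem:chord} with $\alpha=a_k/\kappa$. No label is bad, and \eqref{eq:trimvectors} gives
\begin{align*}
 \chi(\nu_+,\nu_-)&\lesssim\kappa\sum_k\Bigl(\frac{a_k^2|v_k|^2}{\kappa^2}+\frac{|w_k|^2}{t}\Bigr)\lesssim\frac b{\sqrt t},\\
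 \|U_+-U_-\|_2&\le4\theta t\sum_k|a_k||v_k|^2\lesssim t\sqrt b.
\end{align*}
The second line uses that each chord covariance has rank at most one. This pair of moves also costs $O(b/\sqrt t)$.

\emph{Step 2: remove the large singular values.}
By Lemma~\ref{lem:midpoint} and \eqref{eq:trim},
\[
 \rho_\pm-F_\pm=(\id\pm C)M(\id\pm C),\qquad\|CM\|_2^2\le81\,tb.
\]
Let $M_1$ be the spectral part of $M$ above $\sqrt t$. For $j\ge0$, let $Y_j$ be its spectral part in $(4^{-j-1}\sqrt t,\,4^{-j}\sqrt t\,]$. Let $\Pi$ project onto the left singular vectors of $CM$ with singular values above $\theta t/4$. Then
\[
 q:=\rank\Pi\lesssim b/t,\qquad\|(\id-\Pi)CM\|\le\theta t/4.
\]
Let $R_j$ project onto the range of $Y_j^{1/2}C\Pi$, and define
\[
 M_2=\sum_jY_j^{1/2}(\id-R_j)Y_j^{1/2},\qquad M_3=\sum_jY_j^{1/2}R_jY_j^{1/2}.
\]
These operators are positive, and $M=M_1+M_2+M_3$. Since $\rank R_j\le q$,
\[
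 \Tr M_3\le q\sum_{j\ge0}4^{-j}\sqrt t\lesssim b/\sqrt t.
\]
By construction, $\Pi CM_2=0$. Also $M_2=M\Omega$, where $\Omega=\sum_jY_j^{-1/2}(\id-R_j)Y_j^{1/2}$ and inverses are taken on supports. The operator $\Omega$ is block diagonal, and each nonzero $Y_j$ has condition number at most four on its support, so $\|\Omega\|\le2$. Consequently
\begin{equation}
 \|CM_2\|=\|(\id-\Pi)CM\Omega\|\le\theta t/2,\qquad\|CM_2\|_2\le2\|CM\|_2.
\label{eq:clip}
\end{equation}
Use idle moves for $(\id\pm C)M_3(\id\pm C)$, whose traces are at most $4\Tr M_3$.

\emph{Step 3: cancel the remainder.}
It remains to move $\rho'_\pm=(\id\pm C)(M_1+M_2)(\id\pm C)$. Put
\[
 \tau_\pm=M_1+(\id\pm C)M_2(\id\pm C),\qquad D=\tfrac12(\tau_+-\tau_-)=CM_2+M_2C.
\]
By \eqref{eq:clip}, $\|D\|\le\theta t$ and $\|D\|_2^2\lesssim tb$. By \eqref{eq:bures},
\[
 \dB(\rho'_\pm,\tau_\pm)^2\le\|CM_1^{1/2}\|_2^2\le\|CM\|_2^2/\sqrt t\le81\sqrt t\,b.
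\]
Finally, $\Tr\rho'_\pm\ge1-6\sqrt t-6\sqrt{2b}-4\Tr M_3$. For sufficiently small $c_0$, all hypotheses of Lemma~\ref{lem:cancel} hold, and it gives moves of cost $O(b/\sqrt t)$. Add the idle, chord and cancellation moves. Lemma~\ref{lem:complete} yields $W_\lambda\lesssim\lambda b/\sqrt t$.\qed

\section{A trajectory for all noise levels}
\label{app:path}
We prove Theorem~\ref{thm:path}(i). For a pair of operators $Y=(Y_+,Y_-)$, write $\bar Y=(Y_++Y_-)/2$ and $\partial Y=(Y_+-Y_-)/2$.

\subsection{Brownian smoothing of one layer}
Let $\mathsf H_s$ be the semigroup generated by the Laplace--Beltrami operator on the unit sphere of $\C^d$. It commutes with global phases, so it acts on pure states. For traceless Hermitian $L$, the function $\psi\mapsto\psi^*L\psi$ is a spherical harmonic of degree two, with eigenvalue $-4d$. Thus $\mathsf H_s$ is a source-blind refinement of $\cD_\lambda$ for $\lambda=e^{-4ds}$. If $1/2\le\lambda<1$, then $t\le1$ and $s\ge(1-\lambda)/(4d)\ge t/8$.

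We use the reverse local Poincar\'e inequality \citep[Theorem~4.7.2]{bakry2014}. On a closed manifold of nonnegative Ricci curvature, it states that every smooth $f$ satisfies
\[
 2s\,|\nabla\mathsf H_sf|^2\le\mathsf H_s(f^2)-(\mathsf H_sf)^2.
\]

\begin{lemma}
\label{lem:heat}
Let $Y_\pm\succeq0$ and $\rank\bar Y\le r$. There are finitely supported measures $\mu_\pm$ with barycenters $Y_\pm$ such that, for all $\lambda=e^{-4ds}\in[1/2,1)$,
\[
 \|\mu_+\mathsf H_s-\mu_-\mathsf H_s\|_1\le\min\bigl\{2\Tr\bar Y,\ 12\sqrt{r/t}\,\|\partial Y\|_2\bigr\}.
\]
\end{lemma}
\begin{proof}
Take $C$ and $M$ from Lemma~\ref{lem:midpoint}. Let $(m_j,e_j)$ be the at most $r$ eigenpairs of $M$ with $m_j>0$. Put $x_j=\sqrt{m_j}\,e_j$, $y_j=Cx_j$ and $\mu_\pm=\sum_j\at{x_j\pm y_j}$. The first bound is the total mass.

For the second, let $f$ be a smooth function of the pure state with $|f|\le1$. Then $|\nabla\mathsf H_sf|^2\le4/t$. The function $F(v)=|v|^2(\mathsf H_sf)(v/|v|)$ therefore satisfies $|\nabla F(v)|\le3|v|/\sqrt t$. Since $|y_j|\le|x_j|$,
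\[
 |F(x_j+y_j)-F(x_j-y_j)|\le\frac{12|x_j||y_j|}{\sqrt t}=\frac{12|CMe_j|}{\sqrt t}.
\]
Sum over $j$, use $\sum_j|CMe_j|\le\sqrt r\,\|\partial Y\|_2$, and take the supremum over $f$.
\end{proof}

\subsection{Choice of scales}
Let $\omega(t)=\sqrt{b(t)}$ and $N(t)=\sqrt{tb(t)}$. Both are continuous on $[0,\infty)$. The function $\omega$ decreases strictly from $\omega(0)\le1$ to zero, and $N$ increases strictly from zero to $\|\Delta\|_2$.

Set $s_0=0$, and write $\omega_k=\omega(s_k)$ and $N_k=N(s_k)$. Let $s_{k+1}$ be the least $t$ such that
\[
 \omega(t)\le\omega_k/20\qquad\text{and}\qquad N(t)\ge20N_k.
\]
At least one of these is an equality at $s_{k+1}$. Since $N_1>0$ and $N$ is bounded, there is a first index $m$ for which no such $t$ exists. Then $\|\Delta\|_2\le20N_m$. Put $s_{m+1}=\infty$, $\omega_{m+1}=0$ and $N_{m+1}=\|\Delta\|_2$. For every $0\le k\le m$,
\begin{equation}
 \omega_k\le20\,\omega_{k+1}\qquad\text{or}\qquad N_{k+1}\le20N_k.
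\label{eq:alternative}
\end{equation}

\subsection{Construction of the layers}
Write $\rho=(\rho_+,\rho_-)$. For $0\le k\le m$, we construct pairs $H^k$ of positive operators with
\begin{equation}
 \Tr\bar H^k\le150\,\omega_k,\qquad\|\partial H^k-(1-\omega_k)\Delta\|_2\le20N_k.
\label{eq:invariant}
\end{equation}
At stage $k$, the part of the source not yet assigned to a layer will be $H^k+\omega_k\rho$.

Let $A=\sigma^{-1/2}\Delta\sigma^{-1/2}$, and put
\[
 H^0_\pm=(1-\omega_0)\sigma^{1/2}(|A|\pm A)\sigma^{1/2},\qquad
 Z=(1-\omega_0)\sigma^{1/2}(\id-|A|)\sigma^{1/2}.
\]
Then $Z\succeq0$ and $\rho_\pm=Z+H^0_\pm+\omega_0\rho_\pm$. Since $\Tr[\sigma|A|]\le\omega_0$, \eqref{eq:invariant} holds for $k=0$.

Given $H^k$ with $k<m$, let $R=H^k+(\omega_k-\omega_{k+1})\rho$. Then
\[
 \bar R\succeq\tfrac12\omega_k\sigma,\qquad\Tr\bar R\le151\,\omega_k,\qquad
 \|\partial R-(1-\omega_{k+1})\Delta\|_2\le N_{k+1}.
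\]
At the scale $t'=\omega_ks_{k+1}/2$, operator monotonicity of the inverse gives
\[
 b':=\Tr\bigl[\partial R\,(\bar R+t'\id)^{-1}\partial R\bigr]
 \le\frac2{\omega_k}\Bigl(\omega_{k+1}+\frac{N_{k+1}}{\sqrt{s_{k+1}}}\Bigr)^2
 =\frac{8\,\omega_{k+1}^2}{\omega_k}.
\]
Apply Lemma~\ref{lem:trim} to $R$ at scale $t'$ with $\kappa=0$. Let $H^{k+1}$ be the resulting pair $F$, and let $Y^k=R-H^{k+1}$, which is a pair of positive operators. By \eqref{eq:trim},
\[
 \Tr\bar H^{k+1}\le12\sqrt{151}\,\omega_{k+1}\le150\,\omega_{k+1},\qquad
 \|\partial Y^k\|_2\le9\sqrt{t'b'}\le18N_{k+1}.
\]
Thus \eqref{eq:invariant} holds for $k+1$, and $H^k+\omega_k\rho=Y^k+H^{k+1}+\omega_{k+1}\rho$.

Finally, set $Y^m=H^m+\omega_m\rho$. We have obtained
\begin{equation}
 \rho_\pm=Z+\sum_{k=0}^mY^k_\pm,\qquad
 \Tr\bar Y^k\le151\,\omega_k,\qquad\|\partial Y^k\|_2\le21N_{k+1}.
\label{eq:layers}
\end{equation}
Each $\bar Y^k$ is dominated by $\sigma$, so it has rank at most $r$.

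\subsection{Summing the layers}
Decompose $Z$ in the same way for both sources, and decompose each $Y^k$ by Lemma~\ref{lem:heat}. After merging equal atoms, this is a finite representation. At $\lambda=1$, \eqref{eq:chi} and \eqref{eq:layers} give $I(X{:}K_1)\lesssim\omega_0\lesssim\sqrt{B_1}$.

For $1/2\le\lambda<1$, the same two equations and Lemma~\ref{lem:heat} give
\[
 I(X{:}K_\lambda)\lesssim\sqrt r\sum_{k=0}^m\min\Bigl\{\omega_k,\frac{N_{k+1}}{\sqrt t}\Bigr\}.
\]
Choose $j$ with $s_j<t\le s_{j+1}$. The terms with $k<j$ sum to at most $2N_j/\sqrt t\le2\omega(t)$. The terms with $k>j$ sum to at most $2\omega_{j+1}\le2\omega(t)$. By \eqref{eq:alternative}, the term with $k=j$ is at most $20\,\omega(t)$. Hence $I(X{:}K_\lambda)\lesssim\sqrt{r\,b(t)}\lesssim\sqrt{rB_\lambda}$.

For $0<\lambda<1/2$, the output laws are mixtures of the laws at retention $1/2$, with weight $2\lambda$, and a common law. Convexity of mutual information gives
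\[
 I(X{:}K_\lambda)\le2\lambda\,I(X{:}K_{1/2})\lesssim\lambda\sqrt{r\,b(1/d)}.
\]
Since $tb(t)$ increases and $1<dt\le1/\lambda$, we have $B_\lambda\ge\frac12\lambda b(t)\ge\frac12\lambda^2b(1/d)$. This proves the bound for $0<\lambda<1/2$. At $\lambda=0$ both sides vanish.\qed

\end{document}
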